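\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Smoothness and corners of the optimal utility of dividend payments for a Cram\'er--Lundberg risk process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximal discounted utility of dividend rates in the Cram\'er--Lundberg model with a continuous claim distribution $F$. The bound on the dividend rate exceeds the premium rate and may be infinite. The utility is increasing, strictly concave, positive and differentiable at the premium rate, and sublinear if the rate is unbounded. We prove that the value function is continuously differentiable apart from at most countably many convex corners, characterize it by the Hamilton--Jacobi--Bellman equation, and construct an optimal Markov strategy. Corners do occur, contrary to a theorem of Baran and Palmowski. For claim intensity $\lambda$ and discount rate $\beta$, they are absent for all premium rates, bounds and utilities, negative values at zero being allowed, if and only if $\beta+\lambda(1-F)$ is log-convex.
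\end{abstract}

\section{Introduction}\label{sec:intro}

The question of how an insurer should distribute its surplus goes back to de Finetti \cite{DeFin}, and its compound Poisson version to Gerber \cite{Gerber}. In that version the reserves before dividends are
\[
R_t=x+\mu t-\sum_{i=1}^{N_t}Y_i .
\]
Here $x\ge0$ is the initial capital, $\mu>0$ is the premium rate and $N$ is a Poisson process of intensity $\lambda>0$. The claims $Y_i$ are positive, i.i.d.\ and independent of $N$. Their distribution function $F$ is assumed to be continuous.

Fix $c_0\in(0,\infty]$. A strategy is a locally integrable process $c=(c_t)$ with values in $[0,c_0]$, progressively measurable for the filtration of $R$. It determines the reserves and the ruin time
\[
X_t=R_t-\int_0^tc_s\,ds,\qquad \tau=\inf\{t\ge0:X_t<0\}.
\]
We call $c$ admissible if ruin can happen only at a claim and $c_t=0$ for $t\ge\tau$. Given a discount rate $\beta>0$ and a utility function $U$, put
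\[
v_c(x)=\E_x\int_0^\tau e^{-\beta t}U(c_t)\,dt,\qquad v(x)=\sup_{c\ \mathrm{admissible}}v_c(x).
\]
Our optimal strategy will be c\`adl\`ag, so $v$ does not change if only c\`adl\`ag strategies are admitted.

Hubalek and Schachermayer \cite{HS} studied this criterion for Brownian reserves. Baran and Palmowski \cite{BP} treated the present model with $c_0<\infty$, $U(0)=0$, absolutely continuous claims and $\mu>\lambda\E Y_1$. For $c_0<\mu$ their Theorem 3.2 says that $v$ is a $C^1$ solution of the Hamilton--Jacobi--Bellman (HJB) equation. For $c_0>\mu$ and $U$ differentiable at $\mu$, their Theorem 3.3 asserts that $v$ is a differentiable solution. It leaves open the continuity of $v'$ where the optimal rate equals $\mu$, although their verification theorem needs a $C^1$ function. The assertion is taken over in \cite{BCP}, where unbounded rates are allowed and the rate is assumed to be a nondecreasing function of the reserves.

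More is known for linear utility; see \cite{Schmidli}. With unrestricted payments the value function can fail to be differentiable \cite{AM}, while a barrier strategy is optimal if the claim tail is log-convex \cite{LR}. Miao \cite{Miao} shows that among claim laws with continuous nondecreasing hazard rate only the exponential ones make barriers optimal for all parameters. For strictly concave $U$ the scale function formulas on which \cite{LR} rests are not available.

We treat the case $\mu<c_0\le\infty$. Under the assumptions on $U$ listed at the start of Section \ref{sec:prop}, we prove the following.

First, both one-sided derivatives of $v$ solve the HJB equation everywhere. They agree outside a bounded, at most countable set of convex corners, and $v'$ is continuous wherever it exists. An optimal Markov strategy always exists (Theorems \ref{thm:HJB} and \ref{thm:ver}). Neither a claim density nor the net profit condition is needed.

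Second, \cite[Theorem 3.3]{BP} is false as stated. If $U(0)\ge0$, $\mu>\lambda\E Y_1$ and $F(y)=o(y)$ as $y\downarrow0$, then $v$ has a corner for an interval of discount rates (Theorem \ref{thm:window}). The number of corners is finite if $F$ has a density in $C^1[0,\infty)$ and $U$ is $C^2$ near $\mu$ with $U''(\mu)<0$. It can be infinite if the density is only bounded (Theorems \ref{thm:finite} and \ref{thm:infinite}).

Third, for given $\lambda,\beta,F$, the function $v$ is differentiable for all $\mu,c_0,U$ exactly when $\beta+\lambda(1-F)$ is log-convex. It is then concave and $C^1$, and the optimal rate is a continuous nondecreasing function of the reserves (Section \ref{sec:conc}). The necessity part uses utilities with $U(0)<0$, which amount to a positive payment at ruin. If one insists on $U(0)=0$, we obtain less: for differentiability at all values of the parameters, log-convexity of $1-F$ is sufficient and concavity of $F$ is necessary.

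\section{Basic properties of the value function}\label{sec:prop}

Throughout, $\mu<c_0\le\infty$, and $U:[0,\infty)\to\R$ is continuous, strictly increasing, strictly concave and differentiable at $\mu$, with $U(\mu)>0$. If $c_0=\infty$, we also require $U(c)/c\to0$ as $c\to\infty$. We write
\[
q=\beta+\lambda,\qquad m=U(\mu),\qquad p_0=U'(\mu),\qquad k=\beta+\lambda(1-F).
\]
Let $D=\R$ if $c_0<\infty$ and $D=(0,\infty)$ otherwise. For $p\in D$ put
\[
H(p)=\sup_{0\le c\le c_0}\{(\mu-c)p+U(c)\}.
\]
The maximizer $I(p)$ is unique, continuous and nonincreasing in $p$, and it equals $\mu$ exactly for $p=p_0$. Hence $H$ is convex and $C^1$, the derivative $H'(p)=\mu-I(p)$ has the sign of $p-p_0$, and $\min H=H(p_0)=m$. In particular,
\begin{equation}\label{eq:well}
H(p_n)\to m\quad\text{implies}\quad p_n\to p_0 .
\end{equation}
For continuous $\phi$ define the continuous functions
\[
h_\phi(x)=\lambda\int_0^x\phi(x-y)\,dF(y),\qquad \G\phi=q\phi-h_\phi .
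\]
The HJB equation reads $H(v')=\G v$. For locally Lipschitz $\phi$, Fubini's theorem gives
\begin{equation}\label{eq:Gk}
\G\phi(x)=\phi(0)k(x)+\int_0^xk(x-y)\phi'(y)\,dy .
\end{equation}

We construct a candidate $V$ for $v$ by optimizing between claims, a standard device for piecewise deterministic processes \cite{Davis}. A \emph{plan from $x$} is a deterministic locally integrable function $c$ with values in $[0,c_0]$ whose path $\gamma_t=x+\int_0^t(\mu-c_s)\,ds$ is nonnegative. Set
\[
T\phi(x)=\sup_{\text{plans from }x}\int_0^\infty e^{-qt}\bigl(U(c_t)+h_\phi(\gamma_t)\bigr)\,dt .
\]

\begin{lem}\label{lem:V}
There is a nondecreasing function $V$ with $TV=V$ such that
\begin{gather}
m/q\le V(x)\le px+H(p)/\beta\qquad(x\ge0,\ p>0),\label{eq:bounds}\\
\G V\ge\max(m,\beta V).\label{eq:glow}
\end{gather}
On each bounded interval the difference quotients of $V$ lie in a compact subset of $D$.
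\end{lem}

\begin{proof}
Let $\mathcal K$ consist of the continuous nondecreasing $\phi\ge0$ that obey the upper bounds in \eqref{eq:bounds}. For $\phi\in\mathcal K$, the function $h_\phi$ is nondecreasing and $0\le h_\phi\le\lambda\phi$. Along a plan, $U(c_t)\le H(p)-p\dot\gamma_t$. Integrating by parts, we bound the reward of the plan by
\[
\frac{H(p)}q+\frac{\lambda H(p)}{\beta q}+px-p(q-\lambda)\int_0^\infty e^{-qt}\gamma_t\,dt\le px+\frac{H(p)}\beta .
\]
The plan $c\equiv\mu$ gives $qT\phi\ge m+h_\phi$. A plan from $x$ is also a plan from $y>x$, so $T\phi$ is nondecreasing. Paying nothing until the path climbs from $x$ to $y$ gives
\[
T\phi(x)\ge-|U(0)|\frac{y-x}\mu+e^{-q(y-x)/\mu}\,T\phi(y).
\]
Thus $T\phi$ is locally Lipschitz and belongs to $\mathcal K$.

The set $\mathcal K$ is complete for the norm $\sup_x|\phi(x)|/(x+M)$, where $M>0$. Since $\gamma_t\le x+\mu t$, the Lipschitz constant of $T$ in this norm is at most $(\lambda/q)(1+\mu/(qM))$, which is below $1$ for large $M$. Let $V$ be the fixed point. The estimates above give \eqref{eq:bounds} and \eqref{eq:glow}.

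It remains to bound the difference quotients away from zero when $c_0=\infty$. Take a plan from $x\le L$. As $\int_0^1c_t\,dt\le L+\mu$, the set $B=\{t\le1:c_t\le2(L+\mu)\}$ has measure $|B|\ge1/2$. For $0<\varepsilon\le1/2$, the function $c+\varepsilon\mathbf 1_B/|B|$ is a plan from $x+\varepsilon$ whose path is nowhere below $\gamma$. Therefore
\[
V(x+\varepsilon)-V(x)\ge\varepsilon e^{-q}\,U'_+(2L+2\mu+1),
\]
and the last factor is positive.
\end{proof}

We write $h=h_V$ and $g=\G V$. For a plan $c$ from $x$ and $\sigma\ge0$ let
\[
W(c,\sigma)=\int_0^\sigma e^{-qt}\bigl(U(c_t)+h(\gamma_t)\bigr)\,dt+e^{-q\sigma}V(\gamma_\sigma).
\]
Plans can be cut and concatenated, so $W(c,\sigma)$ lies between the full reward of $c$ and $V(x)$. Hence, for any choice of finite times $\sigma_c$,
\begin{equation}\label{eq:DPP}
V(x)=\sup_cW(c,\sigma_c).
\end{equation}

\begin{lem}\label{lem:beta}
For each $x$, the value $v(x)$ is finite and continuous in $\beta>0$.
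\end{lem}

\begin{proof}
An admissible strategy satisfies $\int_0^tc_s\,ds\le x+\mu t$, and $|U(c)|\le C(1+c)$ for some constant $C$. So for every $\varepsilon>0$ the integral $\int_0^\tau e^{-\varepsilon t}|U(c_t)|\,dt$ is bounded by a constant independent of the strategy. For $\beta,\beta'\ge2\varepsilon$ we have $|e^{-\beta t}-e^{-\beta't}|\le|\beta-\beta'|\,e^{-\varepsilon t}/\varepsilon$, and the lemma follows.
\end{proof}

\section{The Hamilton--Jacobi--Bellman equation}\label{sec:HJB}

We need two inequalities of the kind familiar from the theory of viscosity solutions \cite{BCD}. The proof is included because the rates may be unbounded.

\begin{lem}\label{lem:visc}
\begin{enumerate}[\upshape(a)]
\item Let $x\ge0$ and $p\in D$. If $V(y)\le V(x)+p(y-x)+o(|y-x|)$ as $y\to x$ in $[0,\infty)$, then $H(p)\ge g(x)$.
\item If $V$ is differentiable at $x>0$, then $H(V'(x))=g(x)$.
\end{enumerate}
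\end{lem}

\begin{proof}
(a) Suppose $H(p)<g(x)$. Choose $\eta>0$ with $p\pm2\eta\in D$ and $H(p\pm2\eta)+\eta<g(x)$, and put $\varphi(y)=V(x)+p(y-x)+\eta|y-x|$. There is $r>0$ such that
\[
V(y)\le\varphi(y),\qquad H(p\pm2\eta)+\eta\le q\varphi(y)-h(y)
\]
whenever $y\ge0$ and $|y-x|\le r$. Given a plan from $x$, let $\sigma$ be the smaller of $1$ and the first time when $|\gamma_t-x|=r$. For almost every $t<\sigma$,
\[
U(c_t)+\frac d{dt}\varphi(\gamma_t)\le\max_\pm H(p\pm2\eta)-\eta|\dot\gamma_t|
\le q\varphi(\gamma_t)-h(\gamma_t)-\eta(1+|\dot\gamma_t|).
\]
Multiplying by $e^{-qt}$ and integrating, we get $W(c,\sigma)\le V(x)-\eta e^{-q}\min(1,r)$. This contradicts \eqref{eq:DPP}.

(b) Pay at a constant rate $c$ for a short time $\sigma$ and at rate $\mu$ afterwards. Differentiating $W(c,\sigma)\le V(x)$ at $\sigma=0$ gives $(\mu-c)V'(x)+U(c)\le g(x)$. So $H(V'(x))\le g(x)$, and (a) gives the reverse inequality.
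\end{proof}

By a \emph{gap} of a closed set $Z$ we mean a nonempty interval $(a,b)$ disjoint from $Z$ with $a,b\in Z$.

\begin{thm}\label{thm:HJB}
We have $v=V$. The right derivative $v'_+$ exists on $[0,\infty)$ and is c\`adl\`ag, its left limits are the left derivatives $v'_-$, and $v'_+(0)\ge p_0$. For all $x>0$, and for $x=0$ with the sign $+$,
\begin{equation}\label{eq:HJB}
\sup_{0\le c\le c_0}\Bigl\{(\mu-c)v'_\pm(x)+U(c)-qv(x)+\lambda\int_0^xv(x-y)\,dF(y)\Bigr\}=0 .
\end{equation}
The set $Z=\{x\ge0:g(x)=m\}$ is nonempty and compact, and:
\begin{enumerate}[\upshape(i)]
\item at every point of $Z$, the function $v'_+$ is continuous and equals $p_0$;
\item $v$ is $C^1$ with $v'>p_0$ on $[0,\min Z)$, and $C^1$ with $v'<p_0$ on $(\max Z,\infty)$;
\item for every gap $(a,b)$ of $Z$ there is $s\in[a,b]$ such that $v$ is $C^1$ with $v'<p_0$ on $(a,s)$ and $C^1$ with $v'>p_0$ on $(s,b)$. If $a<s<b$, then $v'_-(s)<p_0<v'_+(s)$.
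\end{enumerate}
\end{thm}

The points $s$ in (iii) with $a<s<b$ will be called \emph{corners}. They form a bounded, at most countable set. At every other point $v$ is differentiable and $v'_+$ is continuous.

\begin{proof}
We prove the assertions for $V$. They show that $V$ satisfies the hypotheses of Theorem \ref{thm:ver} below on $[0,\infty)$. That theorem is proved independently and gives $V=v$.

By Lemmas \ref{lem:V} and \ref{lem:visc}(b), $V$ is locally Lipschitz and $H(V')=g$ almost everywhere. Put $u(x)=V(x)-p_0x$, and let $J$ be a component of $[0,\infty)\setminus Z$. On $J$ we have $g>m=H(p_0)$. By Lemma \ref{lem:visc}(a), $u$ has no local maximum in $J$ relative to $[0,\infty)$. Consequently $u(y)<\max(u(x),u(z))$ for $x<y<z$ in $J$. So $u$ is strictly decreasing on an initial part of $J$ and strictly increasing on the rest, where either part may be empty.

On the first part $V'<p_0$ almost everywhere, and on the second $V'>p_0$ almost everywhere. On either side of $p_0$ the function $H$ is continuous and strictly monotone, and locally $V'$ stays in a compact subset of $D$. Hence on each part $V'$ agrees almost everywhere with a continuous function, namely the corresponding branch of $H^{-1}$ composed with $g$. Thus $V$ is $C^1$ on each part, up to the dividing point if that point is interior to $J$. It follows that $H(V'_\pm)=g>m$ throughout $J$, which gives (iii).

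If $0\in J$, the decreasing part is absent, since otherwise $0$ would be a local maximum of $u$. If $J$ is unbounded, the increasing part is absent, since $u(x)\to-\infty$ by \eqref{eq:bounds} with $p=p_0/2$. So $J\ne[0,\infty)$, that is, $Z\neq\emptyset$.

Suppose that $Z$ is unbounded. Then $V\le m/\beta$ by \eqref{eq:glow} and monotonicity. So $V$ has a finite limit, and $g(x)\to\beta V(\infty)\le m$ as $x\to\infty$. By \eqref{eq:well}, $V'\ge p_0/2$ almost everywhere on a half-line, which is absurd. Hence $Z$ is compact, and (ii) follows.

Finally let $z\in Z$. Since $g(y)\to m$ as $y\to z$, \eqref{eq:well} shows that $V'(y)\to p_0$ along the points of differentiability. As $V$ is absolutely continuous, $V'(z)$ exists and equals $p_0$. Now $H(V'_\pm)=g$ holds everywhere, which is \eqref{eq:HJB}. A second use of \eqref{eq:well} gives (i). The inequality $V'_+(0)\ge p_0$ follows from (i) and (ii).
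\end{proof}

The verification theorem comes next. Its local form will be used in Section \ref{sec:corners}.

\begin{thm}\label{thm:ver}
Let $w$ be a c\`adl\`ag function on $[0,\infty)$ with values and left limits in $D$, with no downward jumps and with $w(0)\ge p_0$. Let $\psi(x)=\psi(0)+\int_0^xw(y)\,dy$ be nonnegative and of at most linear growth. Suppose that $H(w)\le\G\psi$ on $[0,\infty)$, with equality on $Q$, where either $Q=[0,\infty)$, or $Q=[0,L]$ and $w(L)=p_0$.

Then $\psi=v$ on $Q$. For $x\in Q$, an admissible strategy is optimal if and only if, almost surely,
\begin{equation}\label{eq:feedback}
c_t=I(w(X_t))
\end{equation}
for almost every $t<\tau$. There is a c\`adl\`ag admissible strategy that satisfies \eqref{eq:feedback} for all $t<\tau$.
\end{thm}

\begin{proof}
Put $\psi=0$ on $(-\infty,0)$, and let $c$ be admissible. Between claims $X$ is absolutely continuous. Its derivative vanishes at almost all times when $X_t$ lies in the countable set formed by $0$ and the jumps of $w$. As $\psi$ is locally Lipschitz on $[0,\infty)$, we get $\frac d{dt}\psi(X_t)=(\mu-c_t)w(X_t)$ for almost every $t<\tau$. The compensation formula yields
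\[
\E_x\bigl[e^{-\beta t}\psi(X_t)\mathbf 1_{\{t<\tau\}}\bigr]-\psi(x)
=\E_x\int_0^{t\wedge\tau}e^{-\beta s}\bigl((\mu-c_s)w(X_s)-\G\psi(X_s)\bigr)\,ds .
\]
All terms are integrable, because up to time $t$ both the reserves and the total dividends are at most $x+\mu t$. For the same reason the first term tends to $0$ as $t\to\infty$. Adding the reward up to $t\wedge\tau$ to both sides and letting $t\to\infty$, we obtain
\begin{equation}\label{eq:loss}
\psi(x)-v_c(x)=\E_x\int_0^\tau e^{-\beta s}\bigl(\G\psi(X_s)-(\mu-c_s)w(X_s)-U(c_s)\bigr)\,ds .
\end{equation}
The integrand is nonnegative, which justifies the limit and shows that $\psi\ge v$.

We now solve $\dot\gamma=\rho(\gamma)$ in $Q$, where $\rho=\mu-I(w)=H'(w)$. Since $\G\psi$ is continuous, at a jump $y\in Q$ of $w$ we have $H(w(y-))=H(w(y))$. The jump is upward, so
\begin{equation}\label{eq:jump}
\rho(y-)<0<\rho(y).
\end{equation}
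Also $\rho(0)\ge0$, and $\rho(L)=0$ if $Q=[0,L]$. Let $x\in Q$.

If $\rho(x)=0$, take $\gamma\equiv x$. If $\rho(x)>0$, put $z=\inf\{y>x:\rho(y)\le0\}$. By \eqref{eq:jump}, $w$ has no jump in $(x,z]$, so $\rho(z)=0$ when $z<\infty$. If $\rho(x)<0$, put $z=\sup\{y<x:\rho(y)\ge0\}$. By \eqref{eq:jump}, $w$ has no jump in $[z,x]$, and again $\rho(z)=0$. In the last two cases define $\gamma$ by $\int_x^{\gamma_t}dy/\rho(y)=t$ until it reaches $z$, if it ever does, and keep it at $z$ afterwards. There is no explosion, as $\rho\le\mu$.

These paths stay in $Q$, and $w(\gamma_t)$ is continuous in $t$. They are nondecreasing, hence measurable, in the starting point. Following them between claims defines a c\`adl\`ag admissible strategy with \eqref{eq:feedback} and $X_t\in Q$ for all $t<\tau$. For this strategy the integrand in \eqref{eq:loss} vanishes, so $\psi=v$ on $Q$.

If $c$ is optimal, the integrand in \eqref{eq:loss} vanishes almost everywhere, and uniqueness of the maximizer in $H$ gives \eqref{eq:feedback}. When $Q=[0,\infty)$, the converse is immediate from \eqref{eq:loss}. When $Q=[0,L]$, \eqref{eq:loss} gives the converse for strategies that keep $X$ in $Q$ until ruin. In this local case the ``if'' part of the statement is to be restricted to such strategies; below we use only the equality $\psi=v$ on $[0,L]$.
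\end{proof}

\begin{rem}\label{rem:opt}
Thus $v$ is the only function $\psi$ satisfying the hypotheses of Theorem \ref{thm:ver} with $Q=[0,\infty)$, and it is optimal to pay at the rate
\[
c^*(X_t),\qquad\text{where } c^*(x)=I(v'_+(x)).
\]
We have $c^*(x)=\mu$ exactly for $x\in Z$. So Theorem \ref{thm:HJB}(i) settles the continuity question left open in \cite{BP}.
\end{rem}

\begin{rem}
At a corner $s$ the function $c^*$ jumps down across $\mu$. There is then a second optimal strategy from $s$, which starts with the rate $I(v'_-(s))>\mu$ and lets the reserves fall. Corners are therefore indifference points of the type known from deterministic growth models \cite{Skiba}.
\end{rem}

\section{Corners of the value function}\label{sec:corners}

We locate corners with the following test.

\begin{lem}\label{lem:test}
Let $0\le a<b$ and $(a,b)\cap Z=\emptyset$. Then $v$ has a corner in $(a,b)$ if and only if $v(x)-p_0x$ is not monotone on $[a,b]$. This is the case if $v(b)-v(a)=p_0(b-a)$.
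\end{lem}

\begin{proof}
At a corner, $v(x)-p_0x$ has a strict local minimum. If $(a,b)$ contains no corner, then $v'-p_0$ is continuous and has no zero there, so $v(x)-p_0x$ is strictly monotone on $[a,b]$.
\end{proof}

\begin{thm}\label{thm:window}
Suppose that $U(0)\ge0$, $\mu>\lambda\E Y_1$ and $F(y)/y\to0$ as $y\downarrow0$. Then $v$ has a corner for every $\beta$ in some nonempty open interval.
\end{thm}

\begin{proof}
Fix $c\in(0,\mu-\lambda\E Y_1)$. A company that starts from $0$ and pays at the constant rate $c$ survives with probability $1-\lambda\E Y_1/(\mu-c)>0$; see \cite{AA}. As $U(c)>0$, it follows that $v(0)\to\infty$ as $\beta\downarrow0$. Choose $\beta_0>0$ for which $g(0)=qv(0)>m$.

We claim that there is $\delta>0$ with $Z\cap(0,\delta]=\emptyset$ for all $\beta\ge\beta_0$. Let $\beta\ge\beta_0$ and $0<z\in Z$, and put $\varepsilon(z)=\lambda mF(z)/\beta_0$. By \eqref{eq:glow}, $v(z)\le m/\beta_0$, so
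\[
qv(z)=m+h(z)\le m+\varepsilon(z).
\]
On $[0,z]$ we therefore have $H(v'_+)=g\le qv\le m+\varepsilon(z)$. The function $H$ does not involve $\beta$. By \eqref{eq:well}, if $z$ is below a threshold independent of $\beta$, then $v'_+\ge p_0/2$ on $[0,z]$. Since $qv(0)\ge m$, this gives
\[
\lambda p_0z/2\le q\bigl(v(z)-v(0)\bigr)\le\varepsilon(z).
\]
This fails for small $z$ because $\varepsilon(z)=o(z)$, and the claim follows.

The function $\Delta(\beta)=v(\delta)-v(0)-p_0\delta$ is continuous by Lemma \ref{lem:beta}. For $\beta=\beta_0$ we have $\min Z>\delta$, so $\Delta(\beta_0)>0$ by Theorem \ref{thm:HJB}(ii). By \eqref{eq:bounds},
\[
\Delta(\beta)\le H(p_0/2)/\beta-p_0\delta/2<0
\]
for large $\beta$. Hence $\Delta(\beta_1)=0$ for some $\beta_1>\beta_0$. By Lemma \ref{lem:test}, $v(x)-p_0x$ is not monotone on $[0,\delta]$ when $\beta=\beta_1$. This is expressed by finitely many strict inequalities between values of $v$, so it persists for $\beta$ near $\beta_1$. Lemma \ref{lem:test} gives a corner for all such $\beta$.
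\end{proof}

\begin{rem}
The condition on $F$ holds for lognormal claims, and for gamma and Weibull claims with shape parameter above $1$. Thus \cite[Theorem 3.3]{BP} fails for every utility and every bound $c_0>\mu$ that it admits. The proof there starts a nearly optimal strategy at a point from which, in the absence of claims, it arrives at $x$ at a prescribed small time. The existence of such a point is not established, and near a corner the optimal reserves move away from it on both sides.
\end{rem}

For smooth data, corners cannot accumulate. The idea resembles the distinction between unstable nodes and foci in deterministic control problems with one state variable; see \cite{DFSW}.

\begin{thm}\label{thm:finite}
Suppose that $F$ has a density $f\in C^1[0,\infty)$, and that $U$ is $C^2$ near $\mu$ with $U''(\mu)<0$. Then $v$ has finitely many corners.
\end{thm}

\begin{proof}
Near $p_0$ we have $I=(U')^{-1}$, so $|H'(p)|\le C|p-p_0|$ there for some $C>0$. The function $h$ is $C^1$, with
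\[
h'(x)=\lambda v(0)f(x)+\lambda\int_0^xv'(y)f(x-y)\,dy .
\]
In turn, $h'$ is an indefinite integral of
\[
j(x)=\lambda v(0)f'(x)+\lambda f(0)v'_+(x)+\lambda\int_0^xv'(y)f'(x-y)\,dy,
\]
which is continuous except possibly at corners. At a positive point of $Z$, the function $g=qv-h$ is differentiable and minimal, so $h'=qp_0$ there.

Suppose there are infinitely many corners. They lie in distinct gaps of the compact set $Z$. So there are distinct gaps $(a_n,b_n)$, each containing a corner, whose endpoints converge to some $z\in Z$. From $h'(b_n)=qp_0$ we get $h'(z)=qp_0$, and then $j(z)=0$. Both $j$ and $v'_+$ are continuous at $z$. We can therefore fix one of these gaps, say $(a,b)$ with corner $s$, such that
\[
j<\frac{q^2}{4C},\qquad 0<\frac{H'(v')}{v'-p_0}\le C\qquad\text{on }(a,b)\setminus\{s\}.
\]
On this set $g$ is $C^1$ and $H'(v')\neq0$, so $v$ is $C^2$ and $v''=g'/H'(v')$. Consider
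\[
\Lambda=g'-\frac q2(v'-p_0)=\frac q2(v'+p_0)-h' .
\]
At any zero of $\Lambda$,
\[
\Lambda'=\frac q2v''-j=\frac{q^2}4\cdot\frac{v'-p_0}{H'(v')}-j>0 .
\]
Moreover $\Lambda(s-)<\Lambda(s+)$, so $\Lambda(s+)>0$ or $\Lambda(s-)<0$.

In the first case $\Lambda>0$ on all of $(s,b)$. Since $v'>p_0$ there, we get $g'>0$ on $(s,b)$, contradicting $g(s)>m=g(b)$. In the second case $\Lambda<0$ and $v'<p_0$ on $(a,s)$. Then $g'<0$ there, contradicting $g(a)=m<g(s)$.
\end{proof}

Some regularity of the density is needed.

\begin{thm}\label{thm:infinite}
For any $\mu$, $c_0$ and $U$ as in Section \ref{sec:prop}, there are $\lambda,\beta>0$ and a bounded claim density of compact support such that $\mu>\lambda\E Y_1$ and $v$ has infinitely many corners.
\end{thm}

\begin{proof}
We prescribe $v$ near zero and solve for the density. For small $\delta>0$ let
\[
g_0(x)=m+x^4\sin^2(\pi\delta/x)\quad(0<x\le\delta),\qquad g_0(0)=m .
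\]
For $n\ge1$ let $s_n$ be the midpoint of $(\delta/(n+1),\delta/n)$. On this interval let $w(x)$ be the root of $H(p)=g_0(x)$ that lies below $p_0$ if $x<s_n$, and above $p_0$ if $x\ge s_n$. Put $w=p_0$ at all other points of $[0,\infty)$. For small $\delta$ the roots exist, $|w-p_0|\le p_0/4$ and $|g_0'|\le p_0/4$. The function $w$ is c\`adl\`ag, with upward jumps at the points $s_n$ and no other jumps. Set $\psi(x)=m+\int_0^xw(y)\,dy$.

The linear Volterra equation
\begin{equation}\label{eq:volterra}
m\varphi(x)+\int_0^xw(x-y)\varphi(y)\,dy=w(x)-g_0'(x),\qquad0\le x\le\delta,
\end{equation}
has a bounded solution $\varphi$. Its right-hand side lies in $[p_0/2,3p_0/2]$. For small $\delta$, Gronwall's inequality gives $|\varphi|\le2p_0/m$. The integral in \eqref{eq:volterra} is then $O(\delta)$, so $\varphi>0$. Take
\[
\lambda=\int_0^\delta\varphi(y)\,dy,\qquad\beta=1-\lambda,\qquad f=\lambda^{-1}\varphi\mathbf 1_{[0,\delta]} .
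\]
Then $q=1$, and for small $\delta$ we have $\lambda<1/2$ and $\lambda\E Y_1<\mu$.

Now $\G\psi(0)=m$, and \eqref{eq:volterra} says that $(\G\psi)'=g_0'$ almost everywhere on $[0,\delta]$. Hence $\G\psi=g_0=H(w)$ on $[0,\delta]$. For $x>\delta$,
\[
(\G\psi)'(x)=p_0-\int_0^\delta w(x-y)\varphi(y)\,dy\ge p_0(1-5\lambda/4)>0,
\]
so $\G\psi\ge m=H(w)$ there. Theorem \ref{thm:ver} with $Q=[0,\delta]$ gives $v=\psi$ on $[0,\delta]$. Every $s_n$ is a corner.
\end{proof}

\section{Concavity of the value function}\label{sec:conc}

Put $K(x)=\int_0^xk(y)\,dy$. The next lemma rests on the monotonicity of ratios of translates of $k$. That property is used for linear renewal equations in \cite{LP}.

\begin{lem}\label{lem:qc}
\begin{enumerate}[\upshape(a)]
\item The function $k$ is log-convex if and only if $F\circ K^{-1}$ is concave.
\item Let $k$ be log-convex and $0\le a<b$. Let $\phi$ be concave and Lipschitz on $[0,b]$ and affine on $[a,b]$, with $\phi(0)\ge0$. Then $\G\phi\le\max(\G\phi(a),\G\phi(b))$ on $[a,b]$.
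\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\kappa=k\circ K^{-1}=q-\lambda F\circ K^{-1}$. Either condition makes $k$ locally Lipschitz on $(0,\infty)$, and then $\kappa'(K(x))=(\log k)'(x)$ almost everywhere. So $\kappa$ is convex exactly when $\log k$ is.

(b) Let $p$ be the slope of $\phi$ on $[a,b]$, and let $\nu=-\phi''$, a finite nonnegative measure on $(0,a]$. Then $\phi(x)=\phi(0)+px+\int\min(x,z)\,\nu(dz)$. By \eqref{eq:Gk}, for $x\in[a,b]$,
\[
\G\phi(x)=\phi(0)k(x)+pK(x)+\int_{(0,a]}\bigl(K(x)-K(x-z)\bigr)\,\nu(dz).
\]
Regard this as a function of $\xi=K(x)$. The first term is convex by (a), and the second is linear. The integrand has derivative $1-k(x-z)/k(x)$ with respect to $\xi$, which is nondecreasing by log-convexity. So $\G\phi$ is convex in $\xi$, and the inequality follows.
\end{proof}

To prove concavity we compare $v$ with its concave envelope. This method is due to Alvarez, Lasry and Lions \cite{ALL}, and it is applied to a diffusion dividend problem in \cite{GMRR}. Lemma \ref{lem:qc} lets it work for the nonlocal operator $\G$.

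\begin{thm}\label{thm:conc}
If $k$ is log-convex, then $v$ is concave and belongs to $C^1[0,\infty)$. The function $c^*$ is continuous and nondecreasing, and the optimal strategy is unique up to $dt\otimes d\mathbb P$-null sets.
\end{thm}

\begin{proof}
Fix $L>\max Z$. Let $\hat v$ be the least concave majorant of $v$ on $[0,L]$, and put $d=\hat v-v\ge0$. The function $\hat v$ is Lipschitz, and $d(0)=d(L)=0$. Suppose that $d$ has a positive maximum, attained at $x_0$. Let $(a,b)$ be the component of $\{d>0\}$ containing $x_0$. On $[a,b]$ the function $\hat v$ coincides with a line of slope $p\in D$. This line majorizes $v$ on $[0,L]$ and touches it at $a$ and $b$.

We check that $g(e)\le H(p)$ for $e\in\{a,b\}$. If $0<e<L$, then $v'_+(e)\le p\le v'_-(e)$. By Theorem \ref{thm:HJB} this forces $v'(e)=p$, so $g(e)=H(p)$. If $e=0$, then $p\ge v'_+(0)\ge p_0$. If $e=L$, then $p\le v'(L)<p_0$. In these two cases the inequality follows from \eqref{eq:HJB} and the monotonicity of $H$ on each side of $p_0$.

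Since $d(e)=0$ and $d\ge0$, we have $\G d(e)\le0$, and so $\G\hat v(e)\le H(p)$. Lemma \ref{lem:qc}(b) gives $\G\hat v(x_0)\le H(p)$.

As $d$ is maximal at $x_0$, we have $v'_-(x_0)\le p\le v'_+(x_0)$. By \eqref{eq:HJB} and the convexity of $H$, this implies $H(p)\le g(x_0)$. Hence $\G d(x_0)\le0$. But maximality also gives $\G d(x_0)\ge\beta d(x_0)>0$, a contradiction.

So $v$ is concave on $[0,L]$ for every large $L$. It has no corners, and it is $C^1$ by Theorem \ref{thm:HJB}. Thus $c^*=I(v')$ is continuous and nondecreasing. By Theorem \ref{thm:ver}, optimal reserves solve $\dot X=\mu-c^*(X)$ between claims. The right-hand side is nonincreasing in $X$, so the solution from a given point is unique.
\end{proof}

The hypothesis holds whenever $1-F$ is log-convex, since sums of log-convex functions are log-convex. This includes mixtures of exponential laws, and gamma and Weibull laws with shape parameter at most $1$. In particular, the differentiability of $v$ and the monotonicity of the rate, both used in \cite{BCP} for exponential claims, are valid in that case. We turn to the converse.

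\begin{thm}\label{thm:conv}
Fix $F$, $\lambda>0$ and $\alpha\in(0,1)$.
\begin{enumerate}[\upshape(a)]
\item Let $\beta>0$ be such that $k$ is not log-convex. For all sufficiently large $\mu$ and all $c_0\in[2\mu,\infty]$ there is $S\in(0,\mu^\alpha)$ such that $v$ has a corner when $U(c)=c^\alpha-S$.
\item Suppose that $F$ is not concave on $[0,\infty)$. For all sufficiently large $\mu$ and all $c_0\in[2\mu,\infty]$ there is $\beta>0$ such that $v$ has a corner when $U(c)=c^\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
In case (a) put $K_0=K/\beta$ and $r=q/\beta$. In case (b) put $K_0(x)=x$ and $r=2$. In both cases $\Phi=F\circ K_0^{-1}$ is not concave; in case (a) this is Lemma \ref{lem:qc}(a). For $A>0$ let $\Gamma_A=K_0-AF$. We first locate the minimizers of $\Gamma_A$ on $[0,\infty)$, and then show that $Z$ is close to them.

The least concave majorant of $\Phi$ is continuous and nondecreasing, vanishes at $0$ and tends to $1$. Take a component $(K_0(x_1),K_0(x_2))$ of the set where it exceeds $\Phi$. The majorant is affine there. Its slope is not zero, for otherwise $F(x_1)=1$ and the two functions would agree beyond $K_0(x_1)$. Write the slope as $1/A_*$. Then $x_2<\infty$, and $\Gamma_{A_*}$ attains its minimum at $x_1$ and $x_2$ but nowhere between them. The identity
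\[
\Gamma_A=\frac A{A_*}\Gamma_{A_*}+\Bigl(1-\frac A{A_*}\Bigr)K_0
\]
shows that all minimizers of $\Gamma_A$ lie in $[0,x_1]$ if $A<A_*$, and in $[x_2,\infty)$ if $A>A_*$. Fix $x_1<a<b<x_2$, and put $\theta_-=A_*/2$ and $\theta_+=2rA_*$.

Multiplying $U$ by a positive constant does not affect corners, so we may use
\[
U(c)=m+\frac\mu\alpha\bigl((c/\mu)^\alpha-1\bigr).
\]
Here $p_0=1$, and $U$ is a positive multiple of $c^\alpha-\mu^\alpha(1-\alpha m/\mu)$. For each $\mu$ we let $\theta=\lambda m/\beta^2$ run through $[\theta_-,\theta_+]$. In case (a) we do so by varying $m$. In case (b) we keep $m=\mu/\alpha$ and vary $\beta$. For large $\mu$ these utilities have the required form.

All limits below are taken as $\mu\to\infty$ and are uniform in $\theta$ and $c_0\ge2\mu$. In both cases $\beta/\mu\to0$, $k/\beta\to K_0'$ uniformly, and eventually $q/\beta\le r$. Put $A=\lambda v(0)/\beta$. By \eqref{eq:bounds} we have $m/q\le v(0)\le m/\beta$, so
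\begin{equation}\label{eq:A}
\theta/r\le A\le\theta .
\end{equation}
The function $\chi(p)=\max_{0\le u\le2}\{(1-u)p+(u^\alpha-1)/\alpha\}$ is convex and nonnegative, and it vanishes only at $p=1$. Since $H\ge m+\mu\chi$, \eqref{eq:HJB} and \eqref{eq:bounds} give
\[
\mu\chi(v'_+(x))\le g(x)-m\le q(x+m/\beta)-m\le\beta(rx+\theta_+).
\]
Hence $v'_+\to1$ locally uniformly. By \eqref{eq:Gk},
\begin{equation}\label{eq:limit}
\frac{g-qv(0)}\beta-\Gamma_A\to0\qquad\text{locally uniformly.}
\end{equation}
For $z\in Z$, \eqref{eq:glow} gives $v(z)-v(0)\le m/\beta-m/q\le\theta_+$. So $Z\subset[0,2\theta_+]$ for large $\mu$.

The set $Z$ consists of the minimizers of $g$. Consider any sequence of these models with $\mu\to\infty$, together with points of their sets $Z$. Along a subsequence, $A$ converges to some $A_\infty>0$ and the points converge. By \eqref{eq:limit} their limit minimizes $\Gamma_{A_\infty}$. In view of \eqref{eq:A} and the location of the minimizers, the following holds for all large $\mu$:
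\begin{itemize}
\item $Z\cap[a,b]=\emptyset$ for every $\theta\in[\theta_-,\theta_+]$;
\item $\max Z<a$ for $\theta=\theta_-$, and $\min Z>b$ for $\theta=\theta_+$.
\end{itemize}

Fix such a $\mu$ and any $c_0\ge2\mu$. By Theorem \ref{thm:HJB}(ii), the quantity $v(b)-v(a)-(b-a)$ is negative at $\theta_-$ and positive at $\theta_+$. It is continuous in $\theta$. In case (a) this holds because adding $\varepsilon$ to $U$ changes $v$ by at most $|\varepsilon|/\beta$, and in case (b) by Lemma \ref{lem:beta}. So it vanishes for some $\theta$, and Lemma \ref{lem:test} gives a corner.
\end{proof}

\begin{cor}\label{cor:iff}
For fixed $F$, $\lambda$ and $\beta$, the following are equivalent:
\begin{enumerate}[\upshape(i)]
\item $\beta+\lambda(1-F)$ is log-convex on $[0,\infty)$;
\item $v$ is concave and $C^1$ for all $\mu$, $c_0$ and $U$ as in Section \ref{sec:prop};
\item $v$ is differentiable for all such $\mu$, $c_0$ and $U$.
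\end{enumerate}
These conditions hold for all $\lambda,\beta>0$ if and only if $1-F$ is log-convex.
\end{cor}

\begin{proof}
Theorem \ref{thm:conc} shows that (i) implies (ii), which contains (iii). Theorem \ref{thm:conv}(a) shows that (iii) implies (i). For the last assertion, log-convexity is preserved by adding a positive constant and by the limit $\beta\downarrow0$.
\end{proof}

\begin{rem}
If $\E Y_1<\infty$, the examples in Theorem \ref{thm:conv} satisfy the net profit condition for large $\mu$. Up to an additive constant, the problem with utility $c^\alpha-S$ is the problem with utility $c^\alpha$ and a reward $S/\beta$ at ruin. Under the normalization $U(0)=0$ of \cite{BP}, consider the continuous claim laws for which $v$ is differentiable for all $\lambda,\beta,\mu,c_0$ and $U$. By Theorems \ref{thm:conc} and \ref{thm:conv}(b), this class contains every law with log-convex tail, and each of its members has a nonincreasing density. We do not determine it exactly.
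\end{rem}

\end{document}
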